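# One Uncertain Investor Can Create Market-Wide Consensus in Fuzzy Opinion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Wang's bounded confidence fuzzy opinion network with local reference, investors settle into groups, and simulations suggest that an individual has only local influence. We prove that in a large market one investor can determine the outcome. Take $n$ candidates with uniformly spread opinions in $[0,1]$, no two of whom are neighbors, and let each enter the market independently with a fixed probability in $(0,1)$. Add one investor with a fixed interior opinion and uncertainty $\sigma^*$, where $1/n\ll\sigma^*\ll1$. For every common threshold and every positive normalized uncertainty gain $\beta$, with probability tending to one, all investors reach exact consensus in $\ln(1/\sigma^*)/\ln(1+\beta)+O(1)$ steps. For small $\beta$ the consensus lies within $2\beta$ of that investor's initial opinion. The conditions $\beta>0$ and $\sigma^*\gg1/n$ are both necessary. A second theorem allows any initial network with asymptotically uniform opinions and vanishing uncertainties, if the single investor is replaced by a suitable group of $o(n)$ investors. When the total trading strength is small, the long-run stock price follows the consensus.

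## I. Introduction

Can word of mouth carry one person's view of a stock to the whole market? Shiller [11] argues that contagion of this kind is a major force behind prices. Bounded confidence models [6], in which people listen only to those with similar opinions, seem to point the other way, since they typically break a widely spread population into many groups [1].

Building on the fuzzy opinion networks of Wang and Mendel [14], Wang [12] proposed a market model in which each investor has an expected price and an uncertainty about it. Investors average both quantities over their neighbors, and they grow more uncertain when they disagree with a reference opinion. Wang showed that a global reference produces consensus. With a local reference, which is the pure word-of-mouth case, he showed that the investors settle into groups, and he left the number and membership of these groups open [12, footnote 3]. His simulations show many groups when the threshold is strict, and they show that a manipulator then reaches few investors [12, Examples 1 and 6]. Later work on hierarchical networks also studies these groups by simulation [13].

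We determine the outcome for a class of large markets. The market starts with no links at all, and we add one investor whose uncertainty tends to zero but is large compared with the spacing of opinions. This investor follows the same rule as everyone else. Those who hear him change their minds, become uncertain as a result, and so reach people whom he could not reach. We prove that with high probability this avalanche continues until the market is a single group, however weak the feedback from disagreement to uncertainty is. If the feedback is weak, the group adopts almost exactly his opinion. If it is zero, almost nobody moves.

The closest earlier findings that we know are numerical. Deffuant, Amblard, Weisbuch and Faure [2] let agents exchange uncertainties and observed that a minority of confident extremists can capture an uncertain population. Lorenz [10] observed that mixing open-minded and closed-minded agents can produce consensus at unexpectedly small confidence bounds. Other models with interval opinions or adaptive bounds appear in [8], [9]. It is also known that a strategic agent, who resets his opinion at every step, can steer the Hegselmann–Krause model [5], [7]. Our investor uses no strategy and is not stubborn. His influence is a failure of the wisdom of crowds in the spirit of Golub and Jackson [4], in a network that the dynamics creates.

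The main difficulty is at the edge of the avalanche. A few investors who run ahead of the others convert the people they reach only partly, and these half-converted people slow the next step. For weak feedback, the worst-case loss is comparable to the whole gain of a step. We show that investors can run far ahead only after a precise coincidence, which we call a tie. We then exclude ties by an anti-concentration argument of Littlewood–Offord type [3].

Section II describes the model. Section III states the consensus theorems, and Section IV applies them to the stock price. Section V gives four lemmas on the avalanche, and Section VI concludes. The proofs are collected in the Appendix.

## II. The Basics of the Model

**Definition 1:** Investor $i$ has an opinion $x_i(t)$ and an uncertainty $\sigma_i(t)>0$. Given a common threshold $d\in(0,1)$ and a gain $b\ge0$, the *bounded confidence fuzzy opinion network with local reference* [12, Theorem 1] evolves by

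$$x_i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t),\tag{1}$$

$$\sigma_i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}\sigma_j(t)+b\,|x_i(t+1)-x_i(t)|,\tag{2}$$

where $\mathcal N_i(t)=\{j:\exp(-|x_i-x_j|^2/(\sigma_i+\sigma_j)^2)\ge d\}$. *Consensus* means that all opinions are equal and all uncertainties are equal. ∎

Put

$$r_i=\sigma_i\sqrt{\ln(1/d)},\qquad \beta=b\sqrt{\ln(1/d)}.\tag{3}$$

We identify the *state* $(x_i,r_i)$ with the interval $[\ell_i,\rho_i]=[x_i-r_i,x_i+r_i]$, which has center $x_i$ and radius $r_i$. Two investors are neighbors exactly when their intervals meet. In one step, each interval is replaced by the average of the intervals that it meets. It is then widened on both sides by $\beta|\Delta|$, where $\Delta$ is the displacement of its center. This rule commutes with translations, reflections and changes of scale.

**Definition 2:** An *isolated random market* is formed as follows. There are $n$ candidates, whose opinions are either the points $i/n$ or independent uniform points of $[0,1]$. Their uncertainties are any positive numbers for which their intervals are pairwise disjoint. Each candidate then enters the market independently with probability $\phi\in(0,1)$. Finally one more investor, the *seed*, is added with opinion $x^*\in(0,1)$ and uncertainty $\sigma^*$. ∎

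Without the seed this market is already in equilibrium, with about $\phi n$ groups.

## III. The Consensus Results

**Theorem 1:** Fix $b>0$ and $d,\phi,x^*\in(0,1)$. Consider isolated random markets with

$$\sigma^*\to0,\qquad n\sigma^*\to\infty.\tag{4}$$

With probability tending to one as $n\to\infty$, the following hold.

(a) All investors reach consensus, and the first time of consensus is

$$\frac{\ln(1/\sigma^*)}{\ln(1+\beta)}+O(1).\tag{5}$$

(b) The consensus opinion $x_\infty$ is within $o(1)$ of the segment joining $x^*$ to $1/2$. The consensus uncertainty is at least a positive constant independent of $n$.

(c) If $\beta\le\beta_0$, where $\beta_0>0$ is an absolute constant, then $|x_\infty-x^*|\le2\beta$. ∎

Neither $b>0$ nor $n\sigma^*\to\infty$ can be dropped. The intervals of the seed and of his initial neighbors have as their union an interval that meets no other investor. If $b=0$, averaging keeps these intervals inside that union, so nobody else ever moves and $(\phi+o(1))n$ groups remain. If $n\sigma^*$ is bounded, then with probability bounded away from zero no candidate who meets the seed enters, and nobody moves at all.

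The next theorem shows that avalanches do not require an empty network. It is deterministic, and it covers connected networks as well as equilibria with many small groups.

**Theorem 2:** Fix $b>0$, $d,x^*\in(0,1)$, and any constant $\sigma^*>0$ with

$$\sigma^*\sqrt{\ln(1/d)}\le\tfrac12\min(1,\beta)\min(x^*,1-x^*).$$

Consider $n$ investors with opinions in $[0,1]$. Suppose that their empirical distribution converges to the uniform distribution and that their largest uncertainty tends to zero. Let $D$ be the size of the largest initial neighborhood among them. Add $k$ investors with opinion $x^*$ and uncertainty $\sigma^*$, where $k/D\to\infty$ and $k/n\to0$. Then for all large $n$ the market reaches consensus in a bounded number of steps, and conclusions (b) and (c) of Theorem 1 hold. ∎

The assumptions force $D=o(n)$, so a suitable $k$ always exists. Both theorems are proved in the Appendix.

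## IV. The Stock Price

Map $[0,1]$ affinely onto a price range $[P_0,P_1]$ with $P_0>0$, and scale the uncertainties accordingly. Write $\bar p_{i,t}$, $\bar p^*$ and $\bar p_\infty$ for the images of $x_i(t)$, $x^*$ and $x_\infty$. The price equation of [12] is

$$\ln p_{t+1}=\ln p_t+\sum_i\frac{a_i(\ln\bar p_{i,t}-\ln p_t)}{\sigma_i(t)}+\varepsilon_t,\tag{6}$$

with trading strengths $a_i>0$ and i.i.d. centered Gaussian noise $\varepsilon_t$.

**Theorem 3:** In the setting of Theorem 1, let $\beta\le\beta_0$. There is $a_0>0$, independent of $n$, such that if $\sum_ia_i\le a_0$, then with probability tending to one the market satisfies

$$\lim_{t\to\infty}\mathbb E\ln p_t=\ln\bar p_\infty,\qquad|\bar p_\infty-\bar p^*|\le2\beta(P_1-P_0).\tag{7}$$

Here the expectation is over the noise. In the setting of Theorem 2 the same holds for all large $n$. ∎

The seed's own trading strength may be arbitrarily small. He moves the price through the beliefs of the others.

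## V. The Evolution of the Avalanche

**Example 1** (An idealized avalanche): Let a continuum of point opinions surround a positive mass of intervals centered at $0$, with radii up to $Y$. A point near $Y$ meets only intervals of radius nearly $Y$. It jumps to $0$ and receives radius nearly $(1+\beta)Y$. Thus the reach grows by the factor $1+\beta$, which explains (5). In a finite market, a point that meets only $k$ intervals makes just the fraction $k/(k+1)$ of this jump. The lemmas below control this loss. ∎

We now set up the proof of Theorem 1. By reflection, assume $L^-:=x^*\le L^+:=1-x^*$. Move the seed to $0$ and multiply all lengths by $\phi n$. The investors then have density one, and the seed has a radius $R$ with $R\to\infty$ and $R=o(n)$. Put

$$R_t=(1+\beta)^tR/2,$$

and let $T$ be the last time with $R_T\le\min(1,\beta)L^-\phi n/3$.

Let $\nu=\beta/(30(2+\beta))$. Fix $\alpha>0$ with $\alpha\le\nu/1000$ and $(1+\beta)^{25\alpha}\le1.1$. At time $t$ we use the scales

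$$W=R_t,\quad\lambda=\ln^2W,\quad\eta=W^{-\alpha},\quad\delta=\eta^\nu,\quad\Omega=\eta^{24}W,\quad E=\delta\Omega,\quad m=\eta^{-25}.\tag{8}$$

Thus $\lambda\ll m\ll W/m\ll E\ll\Omega\ll W$, and each scale changes by a bounded factor in one step. The positive constants $c,C$ depend only on $\beta$ and $\phi$ unless stated otherwise. All claims are for large $n$, and $o(\cdot)$ is uniform in $t\le T$.

By Chernoff's bound and a union bound over the geometric sequence $R_t$, the following holds with probability $1-o(1)$. We assume it in all deterministic arguments.

**(U)** For each $t\le T$, the candidates in $[-3W,3W]$ have radii at most $\lambda$. Each subinterval of length $z\ge\lambda$ contains at most $Cz$ candidates. Its number of investors lies between $z/2$ and $2z$ and equals $z+o(W)$.

**Definition 3:** At time $0$ the seed is *active* and everyone else is *dormant*. A dormant investor who meets an active interval at time $t$ is active from time $t+1$ on. He is *new* at time $t+1$ and *old* afterwards; the seed is old from time $1$. We say that he is *born* at the endpoint of his initial interval that faces the seed.

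Let $[-Y_t^-,Y_t^+]$ be the convex hull of the active intervals. The right and left *lags* of an active investor are $Y_t^+-\rho$ and $\ell+Y_t^-$. The *depth* of a point $y>0$ is $Y_t^+-y$, and similarly on the left. Let $Q_t$ be the largest radius of a new investor, and let $v_t^\pm=(1+1/\beta)(Y_t^\pm-Y_{t-1}^\pm)$. ∎

Dormant investors do not change, and they lie outside the hull of the active centers. Hence those who become active at time $t+1$ are exactly those who meet $[-Y_t^-,Y_t^+]$.

**Definition 4:** Let $0<\kappa<\beta/(2+2\beta)$. The avalanche is *regular* at time $t\ge1$, with margin $\kappa$, if the following hold.

**(F1)** $Q_t=W+o(W)$, $Y_t^\pm=R/2+W+o(W)$, and $|v_t^\pm-Q_t|\le\Omega$.

**(F2)** Both lags of every old investor exceed $\kappa W$. All but $o(W)$ active investors have radius at most $W+o(W)$.

**(F3)** On each side, at least $c\zeta$ investors have lag at most $\zeta$ whenever $C\Omega\le\zeta\le\kappa W$.

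**(F4)** On each side, at least $m$ investors have lag at most $E$. ∎

**Definition 5:** A *right tie* at time $t$ consists of a level $\gamma\in[Y_t^+-K_0\Omega,Y_t^+]$ and two sets of active investors such that:

i) all members have $|\rho-\gamma|\le3m$;

ii) each set has at least $\delta^2J$ members, where $J\ge1$ counts the active investors with $\rho\ge\gamma$;

iii) every center in one set differs from every center in the other by at least $\delta^2\Omega$.

Left ties are defined by reflection. The constant $K_0$ is fixed in the proof of Lemma 1. ∎

We also need a condition on the investors behind the edge.

**(O)** The investors active at time $t$ have, at time $t+1$, endpoints of absolute value at most $R/2+(1-2\kappa)R_{t+1}$. All but $o(W)$ of them then have radius at most $R_{t+1}+o(W)$.

**Lemma 1:** Suppose that the avalanche is regular at times $1,\dots,t<T$, that there is no tie at time $t$, and that (O) holds. Then it is regular at time $t+1$. ∎

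**Lemma 2:** With probability $1-o(1)$, there is no tie at any time $t\le T$ up to which the avalanche has been regular. ∎

**Lemma 3:** If $\kappa$ is a small enough constant, regularity at times $1,\dots,t<T$ implies (O). If regularity holds up to time $T$, then at that time all but $o(W)$ active investors have center $o(W)$ and radius at least $cW$. ∎

After time $T$ only boundedly many steps remain, and we treat them in the limit $n\to\infty$. We return to the original unit of length, so that opinions lie in $[-L^-,L^+]$, and we give the investors equal masses with total one.

**Definition 6:** For $0<N<L^+$ put $Y=(1+\beta)N$, $w=\min(N,L^-)$ and $\Lambda=[-w,N]$. Let $g$ be the midpoint of $\Lambda$. A sequence of markets has a *front of size $N$* if its investors can be divided into active and background investors so that the following hold.

**(C1)** Background radii are $o(1)$, and the background centers converge to Lebesgue measure on $[-L^-,L^+]\setminus\Lambda$. Every active center is within $o(1)$ of $\Lambda$, and every active interval lies in $[-Y-o(1),Y+o(1)]$.

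**(C2)** The active states converge weakly to a measure $\pi$ of mass $|\Lambda|$. For $\pi$, almost all centers lie in $[0,g]$, and almost all intervals have a common interior point.

**(C3)** $\int\rho\,d\pi>g|\Lambda|$, and $\Sigma:=\int r\,d\pi$ satisfies $(1+\beta)\Sigma\ge\int_N^Y(y-g)\,dy$.

**(C4)** The interval $[-Y,Y]$ is in the support of $\pi$. No other interval in the support has $Y$ or $-Y$ as an endpoint. ∎

**Lemma 4:** If there is a front of size $N_0<L^-$, then for large $n$ consensus follows within $\ln(1/N_0)/\ln(1+\beta)+C$ steps. Its center is within $o(1)$ of $[0,(L^+-L^-)/2]$, and its radius is at least $c$. If also $\beta\le\beta_0$ and $N_0\le\beta L^-$, its center has absolute value at most $2\beta$. ∎

## VI. Concluding Remarks

Local reference does not confine an investor's influence to his neighborhood. In an isolated random market satisfying (4), the number of final groups is $(\phi+o(1))n$ at $b=0$ and is one for every fixed $b>0$, with high probability. The limits $b\to0$ and $n\to\infty$ therefore do not commute. The effect comes entirely from the coupling between disagreement and uncertainty.

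Our results are asymptotic, and the exponents in (8) are too small to give useful bounds for moderate $n$. We do not determine the number of groups for general initial data. We also leave open whether a single investor suffices when the initial network is not empty, and whether avalanches start spontaneously in large markets of equally uncertain investors.

## Appendix

### Proof of Lemma 1

*Step 1: One birth.* Consider a candidate born at $y>0$; the left side is symmetric. Let $S(y)$ be the set of active intervals containing $y$, and let $j(y)=|S(y)|+1$. Replacing the candidate's interval by the point $y$ changes his new state by $O(\lambda)$. Make this replacement, let bars denote averages over $S(y)$ and the point $y$, and let primes denote new values. Then $\bar\rho\ge y$ and $|\Delta|=y-\bar x=\bar r-(\bar\rho-y)$, so

$$\rho'=\bar\rho+\beta|\Delta|,\qquad(1+\beta)|\Delta|\le r'=(1+\beta)\bar r-\beta(\bar\rho-y).\tag{A1}$$

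Also $\rho'+\beta x'=\bar\rho+\beta y$, and $\bar\rho$ is nondecreasing in $y$. With (U) this gives a spreading property:

**(S)** At most $C(z+\lambda)$ candidates of one generation receive states in any given disc of radius $z$.

Here and below, an absent candidate is assigned the state that he would have received if present.

A new investor with right lag $\zeta$, born on either side, has moved by a distance satisfying $\beta|\Delta|\ge Y_t^+-Y_{t-1}^+-\zeta-C\lambda$. By (A1),

$$v_t^+-C(\zeta+\lambda)\le r\le Q_t.\tag{A2}$$

Hence for $\zeta\le\kappa W$ the states with right lag at most $\zeta$ lie in a disc of radius $C(\zeta+\Omega)$. By (S) there are at most $C(\zeta+\Omega)$ of them.

*Step 2: Upper bound.* Let $y$ have depth $z$. If $z\le\kappa W$, then $S(y)$ consists of new investors, so $\bar r\le(1-1/j(y))Q_t$. If also $z\ge C\Omega$, then (F3) at $\zeta=z/2$ and the last count give $\bar\rho-y\ge cz$. If $z>\kappa W$, then (F2) and (F3) give $\bar r\le Q_t+o(W)$ and $\bar\rho-y\ge c\kappa^2W$.

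By (A1), every candidate reached at time $t$ therefore receives a radius $r'\le(1+\beta)Q_t+C\lambda$. Moreover, for each constant $K$ there is a constant $K'$, independent of $\kappa$, such that

$$r'\ge(1+\beta)Q_t-K\Omega\quad\Longrightarrow\quad z\le K'\Omega\ \text{ and }\ j(y)\ge W/(K'\Omega).\tag{A3}$$

*Step 3: Lower bound.* If $E\le z\le\kappa W$, then $j(y)>m$ by (F4). Since $W/m\le E$, (A1) and (A2) give

$$\rho'\ge Y_t^++\beta v_t^+-Cz.\tag{A4}$$

By (O), the extreme endpoints at time $t+1$ therefore belong to new investors. We obtain

$$Q_{t+1}\le(1+\beta)Q_t+C\lambda,\qquad(1+\beta)v_t^\pm-CE\le v_{t+1}^\pm\le Q_{t+1}+C\lambda.\tag{A5}$$

The same inequalities hold at all earlier times, and $Q_1$ and $v_1^\pm$ equal $R_1+O(\ln^2R)$. Write $E=W^{1-\alpha'}$, where $\alpha'=(24+\nu)\alpha$. Divide (A5) by $R_{t+1}$ and sum over time. This shows that $Q$ and $v^\pm$ equal $W(1+O(R^{-\alpha'}))$ up to time $t+1$. Summing the increments of $Y^\pm$ then gives $Y^\pm=R/2+W+o(W)$.

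For a second estimate, let $\hat Y$ and $\hat v$ be the means over the two sides. Then

$$\hat Y_{t+1}-\hat v_{t+1}=\hat Y_t-\frac{\hat v_{t+1}}{1+\beta}\le\hat Y_t-\hat v_t+CE.$$

Since $Q\le\hat Y$ and $v^\pm\le Q+C\lambda$, summation gives $Q-v^\pm\le C(R+E)$. Together the two estimates yield

$$|Q-v^\pm|\le C\min(WR^{-\alpha'},R)+CE\le CW^{1/(1+\alpha')}+CE=o(\Omega),$$

because $(1+\alpha')(1-24\alpha)>1$. This proves (F1) at time $t+1$. Then (F2) follows from (O). Also $Y_{t+1}^+\le Y_t^++\beta Q_t+C\lambda$, so the investors in (A4) have lag at most $C(z+\Omega)$. With (U) this proves (F3), with constants independent of $t$ and $\kappa$.

*Step 4: Property (F4).* We treat right endpoints. For an interval or a point, put $h=\rho-\beta x$ when the birthplace $y$ under consideration is positive, and $h=\rho+\beta x$ when it is negative. Let $H(y)$ be the average of $h$ over $S(y)$ and the point $y$. An investor born at $y$ receives, up to $O(\lambda)$, the right endpoint

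$$G(y)=\beta|y|+H(y).\tag{A6}$$

Let the investor with the largest right endpoint at time $t+1$ be born at $y_0$. By (A2), (A3) and (A5), $y_0$ has depth at most $K_0\Omega$ and $j_0:=j(y_0)\ge W/(K_0\Omega)$ for a constant $K_0$. This fixes $K_0$. Put $H_0=H(y_0)$.

Consider the two intervals of length $3m$ adjacent to $y_0$. If $H\ge H_0-E/2$ throughout one of them, the investors born there establish (F4). Otherwise there are an inner point $y_1$ and an outer point $y_2$, within $3m$ of $y_0$, at which $H<H_0-E/2$. By the definition of $H$,

$$\sum_{S(y_1)\setminus S(y_0)}(H_0-h)\ge j(y_1)\frac E2-Cm,\qquad\sum_{S(y_0)\setminus S(y_2)}(h-H_0)\ge j(y_2)\frac E2-Cm.$$

Hence the sum of $H_0-E/4-h$ over the first set and the sum of $h-H_0+E/8$ over the second are both at least $j_0E/8$. All terms are $O(\Omega)$, by (A2) and the bound on $j_0$. So at least $c\delta j_0$ members of the first set have $h\le H_0-E/4$, and at least $c\delta j_0$ members of the second have $h\ge H_0-E/8$.

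On the side of $y_0$, all these members have endpoints within $3m$ of $y_0$. Since $h$ equals $\rho-\beta x$ or $(2+\beta)x-\ell$, the centers of the two collections differ by at least $cE$. This is a tie at time $t$, a contradiction. ∎

### Proof of Lemma 2

At time $1$ the states near either edge are affine functions of the outer endpoint, up to $O(\lambda)$, so there is no tie. We bound the probability of a right tie at time $t+1$ by $C\eta$. Left ties are symmetric, and $\sum_tR_t^{-\alpha}\to0$, so this suffices.

*Step 1: Conditioning.* Let $\mathcal P$ be the set of candidates first reached at time $t-1$. Their states at time $t$ are determined before their own entry decisions are revealed. Put $Q=(1+\beta)Q_{t-1}$, with $Q_0=R/2$. For a large constant $K$, the *right zone* is the half-line $y\ge Y_{t-1}^++\beta Q_{t-1}-K\Omega$. The left zone is defined similarly.

By Steps 1 and 2 of the previous proof, or directly if $t=1$, regularity up to time $t-1$ implies:

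**(Z)** $W/2\le Q\le2W$. Only $O(\Omega)$ members of $\mathcal P$ reach a given zone. They have radius $Q+O(\Omega)$ and penetrate it by $O(\Omega)$.

This property does not involve the entry decisions in $\mathcal P$. Generate those decisions in two stages: select each member with probability $\phi/(1-\eta^4)$, and then delete each selected member with probability $\eta^4$. Condition on everything except the deletions, and assume (Z).

For $y$ in a zone, define $S(y)$, $j(y)$, $H(y)$ and $G(y)$ from the surviving members of $\mathcal P$. Under regularity at time $t$ these are the true quantities. A superscript $+$ denotes the values before deletion. Call $y$ *admissible* if $j^+(y)\ge W/(K\Omega)$. If the avalanche is regular up to time $t+1$, then by (A2) and (A3) all members of a tie at that time are born at admissible points, provided $K$ is large.

Define

$$\psi_y(i)=\frac{h_i-H(y)}{j(y)}\mathbf 1_{i\in S(y)},\qquad s(y)=\|\psi_y\|_1.$$

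When $j(y)\ge cW/\Omega$, (Z) gives $|h_i-H(y)|\le C\Omega$ on $S(y)$, and

$$j(y)\sum_i\psi_y(i)=\begin{cases}\beta Q+O(\Omega),&y>0,\\(2+\beta)Q+O(\Omega),&y<0.\end{cases}\tag{A7}$$

Indeed, the left side is $H(y)$ minus the value of $h$ at the point $y$. Consequently

$$cW/j(y)\le s(y)\le C\Omega,\qquad|\psi_y(i)|\le C\eta^{24}s(y).\tag{A8}$$

*Step 2: Regions.* Let $V(y)=\min_a\sum|h-a|$, where the sum runs over $S^+(y)$ and the boundary point of the zone. Then $V\asymp j^+s^+$, and both $V$ and $j^+$ are monotone in $|y|$. So the admissible points can be divided into $M\le C\eta^{-1}\ln W$ intervals, called *regions*, on each of which $V$ and $j^+$ vary by a factor at most $1+\eta$.

For a region $A$, let $S_A,j_A,H_A,\psi_A,s_A$ be the values before deletion at a point of $A$ where $S^+$ is largest. For $y\in A$, the set $S_A\setminus S^+(y)$ has at most $\eta j_A$ members. It also carries at most $C\eta s_A$ of $|\psi_A|$. To see this, let $a$ be the minimizer for $S_A$. The sum of $|h-a|$ over the set is at most $\eta V(y)$, and $|a-H_A|\le Cs_A$.

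Let $\mathcal G$ be the event that, for every region $A$, the deleted members of $S_A$ number at most $\eta j_A$ and carry at most $\eta s_A$ of $|\psi_A|$. By Markov's inequality, $\mathcal G$ fails with probability at most $2M\eta^3\le\eta$. Undoing a deletion preserves $\mathcal G$. On $\mathcal G$, for all $y\in A$,

$$j(y)=(1+O(\eta))j_A,\qquad|H(y)-H_A|\le C\eta s_A,\qquad\|\psi_y-\psi_A\|_1\le C\eta s_A.\tag{A9}$$

Restoring a deleted member $i$ that contains $y$ changes $G(y)$ by $(h_i-H(y))/(j(y)+1)$. Hence, on $\mathcal G$, restoring any $i$ changes every value of $G$ on $A$ by $\psi_A(i)$ up to an error $e_A(i)$. These errors can be fixed in advance with $\sum_ie_A(i)\le C\eta s_A$. Take $C\eta(|\psi_A(i)|+s_A/j_A)$ on $S_A$, and add $|\psi_A(i)|$ if $i$ does not cover all of $A$.

*Step 3: Anti-concentration.* Put $\theta=\sqrt\eta$. Call a region *flat* if $s_A<j_A^{0.9}$. By (A8), a region that is not flat has $s_A\ge W^{1/5}\sqrt{j_A}$. Call two regions *distinct* if $\|\psi_A-\psi_B\|_1\ge\theta(s_A+s_B)$.

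A *quantile* of $A$ is the $u$-th largest value of $G$ over the dormant investors in $A$, where $u=\lceil(1+\eta^2)^l\rceil\le CW$ for an integer $l\ge0$. There are at most $\eta^{-4}$ quantiles in all. We claim that, with probability at least $1-2\eta$, the event $\mathcal G$ holds and

**(Q)** quantiles of distinct non-flat regions differ by more than $8m$.

Fix two such regions and a quantile of each. For one choice of sign, the numbers

$$\tau_i=\big(\pm(\psi_A(i)-\psi_B(i))-e_A(i)-e_B(i)\big)_+$$

have sum at least $\theta(s_A+s_B)/3$. So for some $k\le j_A+j_B$, the $k$-th largest of them, $\tau$, satisfies $k\tau\ge c\theta(s_A+s_B)/\ln W$. By (A8) and non-flatness,

$$k\ge\eta^{-23},\qquad\tau\sqrt k\ge\eta W^{1/5}.$$

Condition on the deletions outside the $k$ members with the largest $\tau_i$. Put these $k$ members in a uniformly random order and delete an initial segment of binomial length. While $\mathcal G$ holds, each further deletion moves the difference of the two quantiles by at least $\tau$, always in the same direction. Thus at most $1+16m/\tau$ lengths give both $\mathcal G$ and a difference of absolute value at most $8m$. Each length has probability at most $C(k\eta^4)^{-1/2}$. The probability for this pair is therefore at most $C\eta^{9.5}$. A union bound over $\eta^{-8}$ pairs proves the claim.

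The rest is deterministic. Assume $\mathcal G$, (Q) and regularity up to time $t+1$, and suppose that there is a right tie at time $t+1$, with level $\gamma$ and count $J$.

*Step 4: Two consequences of the tie.* A *window point* is an admissible birthplace of an investor at which $|G-\gamma|\le4m$. All members of the tie are born at window points. At most $J$ birthplaces have $G>\gamma+4m$.

Call a region *occupied* if it has at least $\eta^2J$ window points. The other regions together contain $o(\delta^2J)$ window points, so most of each tie set is born in occupied regions. In an occupied region, the window points have at least $\max(1,\eta^2J)$ consecutive ranks, starting no later than $J+1$. Hence every occupied region has a quantile within $4m$ of $\gamma$.

Next fix a window point $y$, and let $y_z$ be the point at distance $z$ further out. Put

$$f(z)=\frac{|S(y_z)|}{j(y)},\qquad\Psi(z)=\sum_{S(y)\setminus S(y_z)}\psi_y(i).$$

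From (A6),

$$j(y_z)\big(G(y_z)-G(y)\big)=j(y)\big(\beta zf(z)-\Psi(z)\big)\pm z.$$

Let $\chi=C(J+\lambda)$. By (U), every subinterval of $[0,\infty)$ of length $\chi$ contains a $z$ for which either $G(y_z)\le\gamma+4m$ or $f(z)=0$. For this $z$,

$$\beta zf(z)\le\Psi(z)+8m+\eta s(y).\tag{A10}$$

When $f(z)=0$ this follows from (A7).

*Step 5: Flat regions are not occupied.* Let $y$ be a window point of a flat region, and write $j=j(y)$, $s=s(y)$. Then $s\le2j^{0.9}$, and $j\ge\sqrt W$ by (A8). All but $j/10$ members of $S(y)$ have $|h-H(y)|\le10s$. By (S), at most $C(s+z+\lambda)$ of these fail to reach $y_z$. Hence $f(2c_1j)\ge1/2$ for a small constant $c_1$.

If $\chi\le c_1j$, then (A10) gives $\beta c_1j/2\le2s+8m$, which is false. So $J\ge cj$. On the other hand, by (A6) and (A9), the window points of the region lie in an interval of length $C(\eta s+m)$. Their number is at most $Cj^{0.9}<\eta^2J$, so the region is not occupied.

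By (Q), no two occupied regions are distinct. Hence any two window points $y,y'$ in occupied regions satisfy

$$\|\psi_y-\psi_{y'}\|_1\le3\theta s,\qquad\text{where }s=s(y)=(1+O(\theta))s(y').\tag{A11}$$

Also $m\le\eta s$. Let $X(y)$ be the center received at $y$. We will show that $X(y)-X(y')=o(\delta^2\Omega)$, which contradicts the tie.

*Step 6: Points on the same side.* Let $S(y')\subset S(y)$, and write $j,j',H,H'$ for the corresponding values. By (A11), $S(y)\setminus S(y')$ carries at most $3\theta s$ of $|\psi_y|$. Hence $j'|H'-H|\le4\theta sj$. On $S(y')$ we have

$$\psi_y=(j'/j)\psi_{y'}+(H'-H)/j,$$

so (A11) gives $1-j'/j\le C\theta$. It follows that $|X(y)-X(y')|\le C\theta\Omega$, as required.

It also follows that $|H-H'|\le C\theta s$, and so $|y-y'|\le C\theta s$. Thus the occupied regions contain at most $C\theta s$ window points in all. Therefore $J\le C\theta s/\delta^2$, and

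$$\chi\le\eta^{0.4}s.\tag{A12}$$

*Step 7: Points on opposite sides.* Move the origin to their midpoint, so that they become $y$ and $-y$. Use subscripts $1$ and $2$ for quantities at $y$ and $-y$. Both are window points, so $H_2=H_1+O(m)$. Let $I=S_1\cap S_2$. On $I$ we have $2x\le\rho-y$ and

$$j_1\psi_1+j_2\psi_2=2(\rho-H_1)+O(m),\qquad j_2\psi_2-j_1\psi_1=2\beta x+O(m).$$

By (A11), the following identities therefore hold up to errors of $\ell^1$ norm $C\theta s$:

$$\psi_1=\frac{2(\rho-H_1)}{j_1+j_2}\mathbf 1_I,\qquad\frac{j_2-j_1}{j_1+j_2}\,\psi_1=\frac{2\beta x}{j_1+j_2}\mathbf 1_I.\tag{A13}$$

Put $\delta_1=\eta^{1/10}$. We first show that

$$H_1\ge y-\delta_1\Omega.\tag{A14}$$

Suppose not. The first identity gives $\sum\psi_1\ge(1-C\theta)s$. Then (A7) and (A11) give $j_2/j_1=(2+\beta)/\beta+o(1)$. For a small constant $c_2$, use (A12) to choose $z\in[c_2\delta_1\Omega,2c_2\delta_1\Omega]$ satisfying (A10) at $y$. Let $\omega$ be the number of members of $I$ with $\rho<y+z$, divided by $j_1+j_2$. The two identities give

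$$2\delta_1\Omega\,\omega-C\theta s\le\Psi_1(z)\le Cz\omega+C\theta s.$$

For small $c_2$ this forces $\Psi_1(z)\le C\theta s$. Then (A10) gives $f_1(z)\le C\theta s/z$, and

$$\sum\psi_1\le\Psi_1(z)+C\Omega f_1(z)\le C\theta s/\delta_1=o(s).$$

This contradiction proves (A14).

For $i=1,2$ let $\Phi_i(z)=\int_0^zf_i$. Summing the first identity over $\rho<y+z$ and using (A14) gives

$$\Psi_1(z)\le2\big(\Phi_1(z)-zf_1(z)\big)+C\delta_1\Omega.$$

Combine this with (A10), (A12) and the monotonicity of $f_1$. For all $z\ge0$ we obtain

$$(2+\beta)zf_1(z)\le2\Phi_1(z)+C\delta_1\Omega.$$

Integrate this differential inequality from $\delta_1\Omega$ to $C\Omega$, beyond which $f_1=0$. The result is

$$\Phi_1(\infty)\le C\delta_1^{\beta/(2+\beta)}\Omega=C\delta^3\Omega.$$

By (A13) and (A14), the positive part of $\psi_1$ has sum at most $C\delta^3\Omega$. Since $\sum\psi_1>0$, we get $s\le C\delta^3\Omega$. At the point $-y$, (A10) and (A12) give $zf_2(z)\le Cs$ for all $z$, so $\Phi_2(\infty)\le C\delta^3\Omega\ln W$.

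By the definition of $H$,

$$H_1=y+\Phi_1(\infty)-\beta X_1,\qquad H_2=y+\Phi_2(\infty)+(2+\beta)X_2.$$

Thus both $X_1$ and $|\beta X_1+(2+\beta)X_2|$ are at most $C\delta^3\Omega\ln W$. Finally, centers in $S_1\setminus I$ are positive and centers in $S_2\setminus I$ are negative, so $j_1X_1\ge\sum_Ix\ge j_2X_2$. In particular $X_1<0$ implies $X_2<0$. For either sign of $X_1$ we conclude that

$$|X_1|+|X_2|\le C\delta^3\Omega\ln W=o(\delta^2\Omega).$$

Hence there is no tie. ∎

### Proof of Lemma 3

*Step 1: Fixed times.* Rescale lengths and masses so that $R=2$, and let $n\to\infty$ with $t$ fixed. Put $N=1+R_{t-1}$ and $Y=1+R_t$, where now $R_t=(1+\beta)^t$. We claim that the active states converge to a measure $\pi_t$ of mass $2N$ that is invariant under reflection and satisfies

$$|x|\le1\ \text{ and }\ |x|<r\le R_t\ \text{ almost everywhere},\qquad\Sigma_t:=\tfrac12\int r\,d\pi_t>R_t.\tag{A15}$$

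At $t=1$ the states are $(y/2,\,1+\beta|y|/2)$ for $|y|\le2$, and $\Sigma_1=2+\beta$. So the claim holds.

Assume it at time $t$. An interval that contains $0$ and has $x\ge0$ meets almost all active intervals. With $\rho_*=\max(\rho,N)$ and $\ell_*=\max(-\ell,N)$, it receives

$$x'=\frac{\rho_*-\ell_*}2\in[0,x],\qquad\bar r=\frac{2\Sigma_t}{\rho_*+\ell_*}.\tag{A16}$$

For almost every such interval, $\rho_*^2-\ell_*^2\le4xr\le4R_t<4\Sigma_t$. So $x'<\bar r$, and also $r'\le R_t+\beta\le R_{t+1}$.

An investor born at $N<|y|<Y$ meets positive mass by (F3). He therefore receives a widened average of intervals satisfying (A15), with $(1+\beta)(|y|-1)\le r'\le R_{t+1}$. Both update maps are continuous almost everywhere and commute with reflection. This gives $\pi_{t+1}$ and the pointwise part of (A15).

Moreover, $\Sigma_{t+1}\ge(N/Y)\Sigma_t+\beta R_t(R_t+R_{t-1})/2$. For $Z_t=(1+R_{t-1})(\Sigma_t-R_t)$ this reads

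$$Z_{t+1}\ge Z_t+\beta R_t\big[(R_t-1)(R_t+R_{t-1})/2-1\big],\qquad Z_1=2.$$

The bracket is at least $-1$, and it is positive when $R_t\ge2$. The sum of $\beta R_t=R_{t+1}-R_t$ over the times $t\ge1$ with $R_t<2$ is empty if $\beta\ge1$, and is less than $1+\beta<2$ otherwise. So $Z_t$ stays positive, which proves the claim.

Condition (O) also concerns investors of zero limiting mass. Take any subsequential limit $(x,r)$ of active states, with $0\le x\le N$. It meets positive active mass by (F3). Whenever it meets an interval with negative center, it also meets the mirror image, apart from a null set. Hence $x'\ge0$, and it suffices to bound $\rho'$. If $x'\le x$, then

$$\rho'\le R_t+\min(x',1)+\beta(N-x')\le R_t+\max(\beta N,\,1+\beta R_{t-1})<1+R_{t+1},$$

where we used $\beta<1+\beta^2$. If $x'>x$, then $\ell>0$ by (A16), so $r\le Y/2$. Almost all neighbors have centers at most $x+\max(1,r)$, and therefore $\rho'\le Y+\beta Y/2<1+R_{t+1}$. So (O) holds at each fixed time for some positive $\kappa$ that depends only on $t$ and $\beta$.

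*Step 2: Later times.* Let $\xi>0$ be small in terms of $\beta$ and $\phi$; the constants below do not depend on $\xi$ or $\kappa$. Fix $t_0\ge2$ with $R\le\xi R_{t_0}$. We prove by induction, for $t\ge t_0$:

**(B)** Apart from $o(W)$ exceptional investors, every active interval contains $0$ and has $|x|\le(1+2/\beta)\xi W$. Those among them that meet a dormant investor have $|x|\le\xi W$.

This holds at $t_0$ by Step 1. Afterwards we add to the exceptional set only the investors born with $j(y)\le m$. By (F4) they number at most $CE$ at each step, so the total remains $o(W)$.

Assume (B) at time $t$, and put $N=R/2+R_{t-1}$. By (A1), the non-exceptional investors born in the outer half of the latest generation have radius at least $(1+\beta/2)N-C\xi W$. So at least $cW$ non-exceptional intervals contain all active centers.

Consider any active investor. A fraction at least $c$ of his neighbors are non-exceptional active investors, at distance at most $W/(1+\beta)+C\xi W$ from him. His dormant neighbors are at distance at most $(1+\xi)W$. Thus $|\Delta|\le(1-c)W$, which gives (O) with a constant margin.

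The mean active radius lies between $cW$ and $(1-c)W$. The lower bound follows from the intervals just found. For the upper bound, all radii are at most $(1+\xi)W$, and by (S) and (B) at least half of the new investors have radius at most $(1-c)W$.

A non-exceptional investor meets all the others. As in (A16), his dormant neighbors contribute at most $|x|+o(W)$ to his new center, and if he has any then $|x|\le\xi W$. Hence

$$|x'|\le(2+2/\beta)\xi W+o(W)<(1+2/\beta)\xi R_{t+1}.$$

His new radius lies between $cW$ and $(1-c+C\xi)W$. So his new interval contains $0$ and meets no dormant investor.

Now consider a non-exceptional birth, and put $z_0=\min(\kappa,c\xi)W$. If its depth is at most $z_0$, then by (A2) its active neighbors have $|x|\le R/2+Cz_0+o(W)\le\xi W$. If its depth is larger, it has at least $cz_0$ active neighbors by (F3), so the exceptional ones are negligible. In both cases $|x'|\le\xi W+o(W)<\xi R_{t+1}$. Also $r'\ge cW$ by (A1). This proves (B) at time $t+1$.

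Fix one such $\xi$, and choose $\kappa$ below the margin just found and the finitely many margins from Step 1 before $t_0$. This proves the first assertion. For the second, $T\to\infty$, so the induction applies with every small $\xi$. ∎

### Proof of Lemma 4

*Step 1: Advancing the front.* We make one step from a front of size $N$. Background investors who meet an active interval become active, and the others change by $o(1)$. By (C4), the new active range is $\Lambda'=[-Y,Y]\cap[-L^-,L^+]$. Let $g'$ be its midpoint, and let $\mu$ be the mean center under $\pi$.

A birth at $y\in\Lambda'\setminus\Lambda$ with $|y|<Y$ sees positive active mass and zero background mass. It receives a center $x'\in[0,g]$ and a radius $r'\ge(1+\beta)|y-x'|$. Its interval therefore contains $\Lambda$.

Almost every active investor meets almost all active investors, together with the background in $\Gamma\setminus\Lambda$ for an interval $\Gamma$ with $\Lambda\subset\Gamma\subset\Lambda'$. He receives

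$$x'=\operatorname{mid}(\Gamma)-(g-\mu)|\Lambda|/|\Gamma|,\qquad\bar r=\Sigma/|\Gamma|.$$

If $N\le L^-$, then almost all centers are $0$, so $x'\in[0,g']$ and $\rho'>0=g$. If $N>L^-$, the background lies to the right of $N$, so $x'\in[\mu,g']$, and $\rho'>g$ by (C3).

We also have $\ell'<g$. This is clear if $x'\le g$. Otherwise $|\Delta|\ge x'-g$, and (C3) gives

$$|\Gamma|(x'-g)\le\int_N^Y(y-g)\,dy\le(1+\beta)\Sigma.$$

Hence $\ell'-g\le(1-\beta)(x'-g)-\bar r<0$. Thus (C2) holds after the step, with common interior point $g$.

Suppose now that $Y<L^+$. We check the other conditions for a front of size $Y$. The first part of (C3) persists because old investors have $\rho'>g$ and births have $\rho'\ge y$. The integral in the second part equals $\beta N(Y+w)/2$, so it grows by a factor at most $(1+\beta)^2$. The births on the right alone contribute $1+\beta$ times its present value to the new $\Sigma$. So (C3) persists.

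Every birth has $|\Delta|\le Y+o(1)$. Every active investor, including those of zero limiting mass, meets active mass bounded away from zero by (C4). Almost all active centers are within $g+w\le N$ of him, and his background neighbors are within $Y$. So his $|\Delta|$ stays below $Y$ by a fixed amount. This gives (C1).

It also shows that only births with $|\Delta|$ near $Y$ have an endpoint near $\pm(1+\beta)Y$, and these have radius near $(1+\beta)Y$. By (C4), births at $y\uparrow Y$ are of this kind. So (C4) persists.

*Step 2: Consensus.* Repeat Step 1 until the step with $Y\ge L^+$ has been made. After it, almost all intervals contain $g$ in their interior. The intervals born near $L^+$ have positive mass and cover $[-L^-,L^+]$. So every investor, without exception, has a neighborhood of mass bounded away from zero, and the average interval of this neighborhood contains $g$.

At the next time the network is therefore complete. One step later the centers agree, and one step after that the radii agree. The common center is, up to $o(1)$, the mean center after the last front step, which lies in $[0,(L^+-L^-)/2]$. The common radius is at least the mean radius at that time, up to $o(1)$. This mean is at least $c$, by (C3) and $\bar r=\Sigma/|\Gamma|$.

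*Step 3: Small $\beta$.* Here $C$ is absolute. We prove by induction that, almost everywhere:

i) the latest generation has center $0$;

ii) all centers are at most $2\beta N$, and $\int x\,d\pi\le\beta N^2$;

iii) if $N>L^-$, only the latest generation meets the background.

If $N\le L^-$, all centers are $0$. Births receive center $0$, and old investors move by at most $\beta N/2$. So i) and ii) persist.

If $N>L^-$, births receive center $0$ by i) and iii). The latest generation has mass at most $2\beta N$ and moves to at most $\mu+\beta N$. The other active investors move to $\mu\le\beta N$. So the new first moment is at most $\beta(1+2\beta)N^2\le\beta Y^2$, and again i) and ii) persist.

For iii), old investors gain at most $2\beta^2Y$ over the mean radius. Births have mass at most $2\beta N$ and radius at most $|y|+3\beta N$. So $\Sigma-\int_\Lambda|y|\,dy$ increases by at most $C\beta^2N^2$ in each step, and it starts below $4N_0^2$. When $Y>L^-$ we have $N_0\le2\beta N$, and summation shows that the mean radius is at most $N/2+C\beta N$. The next right endpoints of the old investors are then at most $N/2+C\beta N$. This is less than $Y$ if $\beta\le\beta_0$, which proves iii).

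The final mean center is thus at most $\beta(1+\beta)^2<2\beta$. ∎

### Proof of Theorem 1

At time $1$, an investor at $|y|\le R$ has state $(y/2,(R+\beta|y|)/2)+O(\lambda)$, and the seed's center and radius are $o(R)$. So the avalanche is regular at time $1$ for small $\kappa$. On (U) and the event of Lemma 2, Lemmas 1 and 3 give regularity up to time $T$.

Take any sequence of realizations in these events, and return to the original unit of length. Since $R=o(n)$, we may pass to a subsequence along which $R_{T-1}/(\phi n)\to N_0$ and the active states at time $T$ converge. Here $N_0$ is bounded below in terms of $\beta$ and $x^*$, and $N_0<\min(1,\beta)L^-$.

This subsequence has a front of size $N_0$. Condition (C1) follows from (U) and (F1). Lemma 3 gives (C2) and the first part of (C3), with $g=0$. The latest generation on the right is born in $(N_0/(1+\beta),N_0)$ with radii at least $(1+\beta)y$, which gives the second part of (C3). Condition (C4) follows from (F2), (F3) and (A2).

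Every subsequence thus has a further subsequence to which Lemma 4 applies. This proves (b), (c) and consensus by time $T+O(1)$. Dormant investors remain at time $T$, so consensus comes after $T$. Finally $T=\ln(1/\sigma^*)/\ln(1+\beta)+O(1)$, which gives (5). ∎

### Proof of Theorem 2

Move $x^*$ to $0$, and let $N_0$ be the radius of the added investors. Declare them and their neighbors active at time $1$. Since $k/D\to\infty$, a neighbor at $y$ receives center $o(1)$ and radius $N_0+\beta|y|+o(1)$. Since $k=o(n)$, the added investors receive center and radius $o(1)$. All other investors change by $o(1)$. These states satisfy (C1)–(C4) with $N=N_0$ and $g=0$, so Lemma 4 applies. ∎

### Proof of Theorem 3

Let $\sigma_\infty$ be the consensus uncertainty. As in [12, Theorem 5], after consensus each step of (6) multiplies $\mathbb E\ln p_t-\ln\bar p_\infty$ by $1-\sum_ia_i/\sigma_\infty$. Take $a_0$ smaller than the lower bound on $\sigma_\infty$ given by conclusion (b). The factor then lies in $(0,1)$, and conclusion (c) completes the proof of (7). ∎

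## References

[1] Blondel, V.D., J.M. Hendrickx and J.N. Tsitsiklis, "On Krause's multi-agent consensus model with state-dependent connectivity," *IEEE Trans. on Automatic Control* 54(11): 2586-2597, 2009.

[2] Deffuant, G., F. Amblard, G. Weisbuch and T. Faure, "How can extremism prevail? A study based on the relative agreement interaction model," *Journal of Artificial Societies and Social Simulation* 5(4), 2002.

[3] Erdős, P., "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society* 51: 898-902, 1945.

[4] Golub, B. and M.O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *American Economic Journal: Microeconomics* 2(1): 112-149, 2010.

[5] Hegselmann, R., S. König, S. Kurz, C. Niemann and J. Rambau, "Optimal opinion control: The campaign problem," arXiv:1410.8419, 2014.

[6] Hegselmann, R. and U. Krause, "Opinion dynamics and bounded confidence: Models, analysis, and simulation," *Journal of Artificial Societies and Social Simulation* 5(3), 2002.

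[7] Kurz, S., "Optimal control of the convergence time in the Hegselmann–Krause dynamics," arXiv:1411.4814, 2014.

[8] Li, G.J., J. Luo and M.A. Porter, "Bounded-confidence models of opinion dynamics with adaptive confidence bounds," arXiv:2303.07563, 2023.

[9] Liang, H., Y. Dong and C. Li, "Dynamics of uncertain opinion formation: An agent-based simulation," *Journal of Artificial Societies and Social Simulation* 19(4), 2016.

[10] Lorenz, J., "Heterogeneous bounds of confidence: Meet, discuss and find consensus!" *Complexity* 15(4): 43-52, 2010.

[11] Shiller, R.J., *Irrational Exuberance*, Broadway Books, New York, 2006.

[12] Wang, L.X., "Modeling stock price dynamics with fuzzy opinion networks," arXiv:1602.06213, 2016.

[13] Wang, L.X., "Hierarchical fuzzy opinion networks: Top-down for social organizations and bottom-up for election," arXiv:1901.00441, 2019.

[14] Wang, L.X. and J.M. Mendel, "Fuzzy opinion networks: A mathematical framework for the evolution of opinions and their uncertainties across social networks," arXiv:1602.06508, 2016.
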